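# Learned Treaps When the Oracle Sees the Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

The learned treap of Lin, Luo and Woodruff uses predicted frequency ranks as priorities. On randomly ordered keys, overestimating ranks by a factor of at most $a$ adds only a constant to its search cost, provided that the errors are independent of the key order. A trained predictor, however, takes the key as its input. We ask what a rank error costs when it may depend on the keys, and we answer this for every access distribution. On the Zipfian distribution with parameter $1$, the worst-case cost rises from $\ln n+O(1)$ to $(1+o(1))\frac{a-1}{8}\ln^2 n$ for every fixed $a>1$, and the additive guarantee survives exactly when $a-1=O(1/\ln^2 n)$. We then consider all randomized rules that turn predicted ranks into priorities. For every $a>1$ and every distribution, the best achievable cost is twice the entropy in nats, up to an additive constant. Thus no priority rule restores the additive guarantee, and the weighted treaps of Seidel and Aragon are optimal up to an additive constant.

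## 1 Introduction

A binary search tree answers queries faster when popular keys are near its root. Lin, Luo and Woodruff [LLW22] arrange this with machine advice: an oracle ranks the keys by frequency, and the ranking supplies the priorities of a treap. If the true ranking is a random permutation of the keys and the oracle is perfect, the $i$-th most frequent key has expected depth $2\ln i+O(1)$.

They also show that an oracle which overestimates ranks by at most a constant factor increases the cost by only an additive constant [LLW22, Section 3.4]. The argument applies the depth formula to the predicted ranking, so it needs that ranking to be a random permutation too. This holds when the errors are independent of the key order. We call such an oracle *key-blind*, and we call an oracle without this restriction *key-aware*.

We keep the random true ranking and the error bound, and ask what happens when the oracle is key-aware. Let $p_1\ge\dots\ge p_n$ be the access probabilities, and suppose that the key of rank $i$ receives a predicted rank between $i/b$ and $ai$. The error model of [LLW22] has $b=\infty$. Our contributions are the following.

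- **The cost of the learned treap.** For every distribution, the leading term of the worst-case cost is
$$(a-1)\sum_i p_i\sum_{t\le i}\frac{\ln\min(t,\,n/t,\,b)}{t}.$$
Theorems 3.2 and 3.3 give the error terms. On Zipf's law with $b=\infty$ this is $\frac{a-1}{8}\ln^2 n$ to first order. A rank error of one percent can therefore make the learned treap asymptotically slower than a treap that ignores the oracle.
- **The accuracy needed for an additive guarantee.** Key-aware errors add at most $O(1+(a-1)\ln^2 n)$ to the cost. This is tight on Zipf's law, uniformly for $1\le a\le2$ (Theorems 3.5 and 3.6).
- **The best priority rule.** Against key-blind errors, the best cost over all priority rules is $2\sum_i p_i\ln i+O(1)$. We prove that against key-aware errors with $b=\infty$ it is $2\sum_i p_i\ln(1/p_i)+O(1)$, for every $a>1$ (Theorem 4.2). On Zipf's law we also determine the trade-off between the two guarantees (Theorem 4.3).

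### 1.1 Motivation for Key-Aware Oracles

Random rank ordering is an assumption about the data. Key-blindness is a separate assumption about the predictor, and it is harder to justify, because a model that reads an address or a string may give similar scores to similar keys. The hard oracle of Section 4 makes this kind of mistake: it overrates some pairs of neighboring keys.

One can enforce independence by building the learned treap on fresh random labels [LLW22, Section 3.6]. That tree is no longer ordered by the keys, and, as its authors note, range queries lose the benefit of the predictions. Our results describe the price of keeping the original order.

### 1.2 Related Work

Trees that are heap-ordered by frequency can be poor on unfavorable key orders [Meh75]. Chen, Cao, Stepin and Chen [CCSC] give a sorted instance on which the learned treap has linear cost. They also design randomized priorities under which a key of predicted frequency $w$ has expected depth $O(\log(1/w))$ on every key order. Zeynali, Kamali and Hajiesmaili [ZKH24] study consistency and robustness without the random order assumption.

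The bad instances just mentioned choose the key order, whereas ours leave it uniformly random. To our knowledge, key-aware errors of bounded size have not been analyzed in this model. Nor do we know of an earlier lower bound for all priority rules that matches, up to an additive constant, the entropy bound of Allen and Munro [AM78] and Seidel and Aragon [SA96]. The upper bounds in Section 4 use their construction.

Our model is semirandom in the spirit of Feige and Kilian [FK01]: an adversary makes limited changes to a random instance after seeing it. Smoothed analysis of search trees [MR07] takes these two steps in the opposite order. Inserting adversarial elements into a random sequence has been studied for streaming and online problems [GKRS20]. The extra logarithm in our bounds comes from the classical fact that the longest gap among $t$ uniform points has length $(1+o(1))\ln t/t$ in probability (see [Dev81]).

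## 2 Preliminaries

The keys are $e_1,\dots,e_n$. Key $e_i$ has *rank* $i$ and access probability $p_i$, where $p_1\ge\dots\ge p_n$. The key order is uniformly random. We realize it by placing $e_i$ at a point $U_i$, where the $U_i$ are independent and uniform in $(0,1)$. We write $H_t$ for the $t$-th harmonic number and set
$$R=\sum_i p_i\ln i,\qquad \mathrm{Ent}(p)=\sum_i p_i\ln\frac1{p_i},\qquad Q(t)=\sum_{i\ge t}p_i .$$
The *mass* of a set of keys is its total probability. Each key counts as its own ancestor, and its depth is its number of ancestors. The *cost* of a tree is $\sum_i p_i\,\mathrm{depth}(e_i)$, which equals the sum of the masses of all subtrees. The letters $c,C$ denote positive constants that may change from line to line.

**Treaps:** A treap is the search tree obtained by inserting the keys as leaves in order of priority. Key $x$ is an ancestor of key $y$ exactly when $x$ is inserted first among the keys in the closed interval between them. We use two known facts.

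**Fact 2.1** ([LLW22, Theorem 3.1]). *If the insertion order is uniformly random, the $t$-th inserted key has expected depth $2H_t-1$. This is within $1$ of $2\ln t$.*

**Fact 2.2** ([SA96]). *Insert each key $x$ at an independent exponential time of rate $w_x$, and let $w$ be the sum of the rates. For every key order, $x$ has expected depth at most $1+2\ln(w/w_x)$.*

**Oracles:** An oracle outputs a permutation $\sigma$ of $[n]$. We call the predicted rank $\sigma(i)$ the *slot* of $e_i$. The oracle is *$(a,b)$-noisy*, for $a\ge1$ and $1\le b\le\infty$, if it always satisfies
$$i/b\le\sigma(i)\le ai\qquad\text{for all }i.$$
It may be randomized and may depend on $U_1,\dots,U_n$. Seeing only the key order is equivalent, since the oracle can sample points consistent with that order. The oracle is key-blind if $\sigma$ is independent of the key order. The condition $\sigma(i)\le ai+\delta$ of [LLW22] defines a class between the $(a,\infty)$-noisy and the $(a+\delta,\infty)$-noisy oracles.

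The *learned treap* inserts the keys in order of slot. Let $W_{a,b}$ be its largest expected cost over all $(a,b)$-noisy oracles. Let $W_0=\sum_i p_i(2H_i-1)$ be its expected cost with a perfect oracle.

**Gaps:** The points $U_1,\dots,U_{t-1}$ cut $(0,1)$ into $t$ open intervals, the *$t$-gaps*. For $t\le j$, let $M_j(t)$ be the mass of the $t$-gap containing $U_j$. It is nonincreasing in $t$.

For an $(a,b)$-noisy oracle, put $\tau_j=\lceil\sigma(j)/a\rceil\le j$. Every key of rank less than $\tau_j$ is inserted before $e_j$. Hence
$$\text{the subtree of }e_j\text{ lies in a single }\tau_j\text{-gap and has mass at most }M_j(\tau_j).\tag{1}$$
For $x\in[n]$, the slots up to $ax$ contain all of $e_1,\dots,e_x$. Hence
$$\#\{j>x:\tau_j\le x\}\le(a-1)x.\tag{2}$$

**Zipfian Distribution:** This is $p_i\propto i^{-\alpha}$. For $\alpha=1$ we have $2R=\ln n+O(1)$ and $\mathrm{Ent}(p)=R+\ln H_n$.

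## 3 Learned Treaps with Key-Aware Oracles

Section 3.1 determines $W_{a,b}$ for fixed $a>1$, and Section 3.2 evaluates the answer on Zipfian distributions. Section 3.3 lets $a$ approach $1$.

### 3.1 General Distributions

For $1\le t\le n$, define
$$\lambda(t)=\ln\min(t,n/t,b),\qquad \varphi_i=\sum_{t\le i}\frac{\lambda(t)}t,\qquad \Phi=\sum_ip_i\varphi_i .$$
Then $0\le\lambda(t)\le\ln t$ and $|\lambda(t)-\lambda(t')|\le|\ln(t/t')|$.

The idea behind this formula is as follows. With each key that it ranks correctly, the oracle earns the right to promote $a-1$ others. A promoted key does the most harm at the edge of a long gap, where it becomes an ancestor of almost the whole gap. The longest $t$-gaps that together hold enough eligible keys have length about $\lambda(t)/t$.

Fix $0<\varepsilon\le1/2$. Constants in this subsection depend only on $a$ and $\varepsilon$. We use the scales $t_0=1$ and $t_{k+1}=\lfloor(1+\varepsilon)t_k\rfloor+1$, so that $(1+\varepsilon)t_k<t_{k+1}\le2t_k$.

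**Lemma 3.1.** *Let $\theta\ge0$, and let $z>0$ satisfy $z\,(Q(t)/t+p_t/\varepsilon)\le1-\varepsilon$. Let $M$ be either the mass of the $r$-th $t$-gap from the left, or $M_j(t)$, for fixed $r$ or $j$. Then*
$$\mathbb E(M-\theta)^+\le Ce^{-z\theta}/z .$$
*If $j'\ge t$ is different from $j$, and $A$ is the event that $U_j$ and $U_{j'}$ lie in the same $t$-gap, then*
$$\mathbb E\big[(M_j(t)-\theta)^+\mathbf 1_A\big]\le Ce^{-z\theta}/(tz).$$
*Here $C$ depends only on $\varepsilon$.*

*Proof.* For $i\ge t$ we have $zp_i\le\varepsilon$. Therefore
$$\sum_{i\ge t}(e^{zp_i}-1)\le(1+\varepsilon)zQ(t)\le(1-\varepsilon^2)t .$$
Condition on the points that specify the gap, and let $\ell$ be its length. The remaining keys fall in it independently with probability $\ell$. Allowing a factor $e^\varepsilon$ for each of $e_j$ and $e_{j'}$, we get
$$\mathbb Ee^{zM}\le e^{\varepsilon}\,\mathbb Ee^{(1-\varepsilon^2)t\ell},\qquad \mathbb E\big[e^{zM_j(t)}\mathbf 1_A\big]\le \frac{e^{2\varepsilon}}t\,\mathbb E\big[t\ell\, e^{(1-\varepsilon^2)t\ell}\big].$$

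The length $\ell$ is either one of $t$ uniform spacings or the sum of two of $t+1$ uniform spacings. Represent the spacings by independent unit exponentials divided by their sum $S$. Then $S$ is independent of $\ell$, $\mathbb ES\ge t$, and $\ell S$ is a sum of at most two unit exponentials. By Jensen's inequality, $\mathbb Ef(t\ell)\le\mathbb Ef(\ell S)$ for every increasing convex $f$. So both expectations on the right are bounded in terms of $\varepsilon$. Finally, $(M-\theta)^+\le e^{z(M-\theta)}/z$. ∎

**Theorem 3.2.** *For every $a>1$ and $\varepsilon>0$ there is a $C$ such that, for all $n$, $b$ and $p$,*
$$W_{a,b}\le(a-1+\varepsilon)\Phi+C(1+R).$$

*Proof.* Call $e_j$ *near* if $\sigma(j)\ge\varepsilon j$, and *far* otherwise.

Suppose that a near key $e_j$ is an ancestor of $e_i\ne e_j$, and let $t=\lceil\varepsilon j/a\rceil$. By (1), $i\ge t$ and the two keys share a $t$-gap. This requires $j\le ai/\varepsilon$ and has probability $2/(t+1)\le 2a/(\varepsilon j)$. Summing over $j$ and averaging over $i$, near keys contribute at most $C(1+R)$ to the expected cost.

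A far key of rank at most $x$ has slot less than $\varepsilon x$. Together with (2), this gives
$$\#\{j:\ e_j\text{ is far},\ \tau_j\le x\}\le(a-1+\varepsilon)x.\tag{3}$$

Fix a scale $t=t_k\le n$ with $Q(t)>0$, and consider the far keys with $t_k\le\tau_j<t_{k+1}$. Let $z$ be the largest value allowed in Lemma 3.1, and let $\theta=\lambda(t)/z$. By (1), each of these keys contributes at most $\theta+(M_j(t)-\theta)^+$.

Their slots are at most $2at$. So there are at most $2at$ of them, and their ranks are at most $\min(n,2abt)$. We can bound the sum of their excesses $(M_j(t)-\theta)^+$ in two ways that do not depend on the oracle. It is at most $2at$ times the total excess of the $t$ gaps, and it is at most the sum of the excesses over all eligible ranks $j$. By Lemma 3.1, its expectation is at most
$$C\min(t^2,n,bt)\,e^{-\lambda(t)}/z=Ct/z\le C\,(Q(t)+tp_t).$$
Next,
$$\theta=\frac{\lambda(t)Q(t)}{(1-\varepsilon)t}+\frac{\lambda(t)p_t}{\varepsilon(1-\varepsilon)},\tag{4}$$
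and the second term contributes at most $Ct\lambda(t)p_t$ at this scale.

These errors sum to $O(1+R)$ over all scales. Indeed, only $O(\ln 2i)$ scales are at most $i$, so $\sum_kQ(t_k)\le C(1+R)$. Also $t_k\le C(t_k-t_{k-1})$, so monotonicity of $p$ gives
$$\sum_k t_k(1+\lambda(t_k))\,p_{t_k}\le C\sum_ip_i\ln 2i .$$

It remains to sum the first term of (4). The function $g(x)=(1+\lambda(x))/x$ is nonincreasing, and $\lambda(t_k)/t_k\le(1+\varepsilon)g(\tau_j)$ when $t_k\le\tau_j<t_{k+1}$. The probability $p_i$ appears in $Q(t_k)$ only if $t_k\le i$, and then $\tau_j\le2i$. By (3) and summation by parts, the total coefficient of $p_i$ is at most
$$\frac{1+\varepsilon}{1-\varepsilon}(a-1+\varepsilon)\sum_{x\le\min(n,2i)}g(x)\le\frac{1+\varepsilon}{1-\varepsilon}(a-1+\varepsilon)\,\varphi_i+C\ln 2i .$$
Replacing $\varepsilon$ by a smaller value proves the theorem. ∎

**Theorem 3.3.** *For every $a>1$ and $\varepsilon>0$ there is a $C$ such that, for all $n$, $b$ and $p$,*
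$$W_{a,b}\ge(a-1-\varepsilon)\Phi-C(1+R).$$

*Proof.* Call a scale $t=t_k\le n$ *active* if $\lambda=\lambda(t)\ge\lambda_0$, where $\lambda_0$ is a sufficiently large constant. For an active scale, set
$$d=(a-1)(t_k-t_{k-1}),\quad N=\lfloor te^\lambda\rfloor,\quad \ell=\frac{(1-\varepsilon)\lambda}t,\quad h=\lfloor e^{(1-\varepsilon/2)\lambda}\rfloor,\quad m=\frac{(1-\varepsilon)d}h .$$
We have $N\le\min(n,bt)$. Since $t\ge e^\lambda$, we also have $m\ge ce^{\varepsilon\lambda/2}$.

*The oracle.* For each active scale, fix $\lfloor1/\ell\rfloor$ disjoint test intervals of length $\ell$. The *zone* $Z(J)$ of a test interval $J$ is its leftmost part of length $4h/N$. This length is at most $\varepsilon\ell$.

The expected number of test intervals that avoid $U_1,\dots,U_t$ is
$$\lfloor1/\ell\rfloor(1-\ell)^t\ge te^{-(1-\varepsilon)\lambda}/(4\lambda).$$
*Select* each such interval independently with probability $\pi$, chosen so that the expected number selected is $m$. This is possible because
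$$\pi\le 8a\lambda e^{-\varepsilon\lambda/2}\le1.\tag{5}$$

The oracle goes through $e_1,e_2,\dots$, giving the next free slot to each key that does not have one yet. Immediately after $e_t$, for each active scale $t$, it promotes some keys, which we call *decoys*. If more than $d/h$ intervals are selected, it promotes none. Otherwise, from the zone of each selected interval it takes $h$ keys that have rank in $(t,N]$ and no slot yet, or all such keys if there are fewer. It gives them the next slots in left-to-right order.

Each scale promotes at most $d$ keys, so $\sigma(i)\le ai$ for all $i$. A key $e_i$ that is not a decoy has slot at least $i$. A decoy has slot greater than $t$ and rank at most $bt$. Thus the oracle is $(a,b)$-noisy.

*The gain from one scale.* Fix an active scale $t$, a rank $i>t$ and a test interval $J$. Let $E_J$ be the event that $J$ is selected and $U_i\in J\setminus Z(J)$. These events are disjoint and equally likely, and their total probability is at least $(1-\varepsilon)m\ell$. We bound four bad events conditionally on $E_J$. Primes refer to an earlier active scale $t'$.

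1. *More than $d/h$ intervals are selected.* The first $t$ points are now independent and uniform outside $J$. The other test intervals are selected with no greater probability than before, and their selection events are pairwise negatively correlated. Their number therefore has mean and variance at most $m$. Since $d/h\ge(1+\varepsilon)m$, Chebyshev's inequality gives probability $O(1/m)$.

2. *The zone $Z(J)$ has fewer than $h$ keys of rank in $(t,N]$.* The number of these keys is binomial with mean at least $2h$, so the probability is $O(1/h)$.

3. *$J$ meets a selected interval of a scale $t'\in(t/\lambda^2,t)$.* There are $O(\ln\lambda)$ such scales. Each has $\lambda/2\le\lambda'\le2\lambda$, so $\ell'\ge\ell/2$ and $J$ meets at most three of its test intervals. Each of these is selected with conditional probability at most $\pi'$. By (5), the total is $O(\lambda e^{-\varepsilon\lambda/4}\ln\lambda)$.

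4. *For some scale $t'\le t/\lambda^2$, a key of rank in $(t,N']$ lies in $J\cap Z(J')$, where $J'$ is selected.* We have
$$\Pr[J'\text{ selected}\mid E_J]\le\frac{\Pr[J'\text{ selected}]}{(1-\ell)^{t'}}\le2\Pr[J'\text{ selected}].$$
Keys of rank above $t$ are independent of these selections. Each one other than $e_i$ lies in $J\cap Z(J')$ with probability $|J\cap Z(J')|$. For $e_i$ the conditional probability is at most $t\,|J\cap Z(J')|$, and it matters only when $N'>t$. So scale $t'$ contributes at most
$$4N'\sum_{J'}|J\cap Z(J')|\,\Pr[J'\text{ selected}].$$
Averaged over the at least $1/(2\ell)$ choices of $J$, this is at most $8\ell N'(4h'/N')m'\le32\ell d'$. Summing over $t'\le t/\lambda^2$ gives at most $32a/\lambda$.

For large $\lambda_0$, the four probabilities, averaged over $J$, sum to at most $\varepsilon$.

Suppose that $E_J$ occurs and no bad event does. Then no key in $J$ has a slot when scale $t$ begins its promotions. The oracle promotes $h$ keys of $Z(J)$ from left to right, and each of them is an ancestor of $e_i$. So the expected number of ancestors that $e_i$ gets from this scale is at least
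$$(1-\varepsilon)^2m\ell h=(1-\varepsilon)^4(a-1)(t_k-t_{k-1})\frac{\lambda(t_k)}{t_k}.$$

*Summing over scales.* For integers $x\in(t_{k-1},t_k]$ we have $t_k\le(1+\varepsilon)x$. Hence
$$\frac{\lambda(t_k)}{t_k}\,\mathbf 1[t_k\text{ active}]\ge\frac{\lambda(x)-1-\lambda_0}{(1+\varepsilon)x}.$$
The ranges with $t_k<i$ cover all integers $2\le x\le i/2$, and the remaining terms of $\varphi_i$ sum to $O(\ln2i)$. Therefore
$$\mathbb E\,\mathrm{depth}(e_i)\ge(1-\varepsilon)^5(a-1)\varphi_i-C\ln2i .$$
Average over $i$, and replace $\varepsilon$ by a smaller value. ∎

### 3.2 Zipfian Distributions

**Corollary 3.4.** *Fix $a>1$ and a Zipfian parameter $\alpha\ge0$. As $n\to\infty$,*
$$W_{a,\infty}=\begin{cases}(1+o(1))\,\dfrac{a-1}4\ln^2n&\text{if }\alpha<1,\\[6pt](1+o(1))\,\dfrac{a-1}8\ln^2n&\text{if }\alpha=1,\\[6pt]O(1)&\text{if }\alpha>1.\end{cases}$$
*For $\alpha=1$ and fixed finite $b$, we have $W_{a,b}=O(\ln n)$. The upper and lower limits of $W_{a,b}/\ln n$ are both asymptotic to $\frac{a-1}2\ln b$ as $b\to\infty$.*

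*Proof.* Let $L=\ln n$, and first take $b=\infty$. For $\alpha=1$ we have $Q(t)=1-\ln t/L+O(1/L)$, so
$$\Phi=\sum_t\frac{\lambda(t)Q(t)}t=\int_0^L\min(x,L-x)\Big(1-\frac xL\Big)dx+O(L)=\frac{L^2}8+O(L).$$
For $\alpha<1$ we have $\varphi_n=L^2/4+O(L)$, $\varphi_n-\varphi_i\le\ln^2(n/i)$ and $\sum_ip_i\ln^2(n/i)=O(1)$. Thus $\Phi=L^2/4+O(L)$. In both cases $R\le L$. For $\alpha>1$, both $\Phi$ and $R$ are bounded. Finally, for $\alpha=1$ and fixed $b$, we have $\Phi=(\frac12+o(1))L\ln b$. Apply Theorems 3.2 and 3.3. ∎

For $\alpha>0$, estimating every frequency within a factor $\Delta$ gives a $(\Delta^{2/\alpha},\Delta^{2/\alpha})$-noisy oracle. Such estimates cost only a constant factor. The extra logarithm requires an oracle that can greatly overrate unpopular keys.

### 3.3 Nearly Perfect Oracles

We now determine how accurate a key-aware oracle must be for the additive guarantee to hold. Constants in this subsection are absolute, and $n\ge2$.

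**Theorem 3.5.** *For every $a\ge1$ and every distribution,*
$$W_{a,\infty}\le W_0+C\big(1+(a-1)\ln^2n\big).$$

*Proof.* We charge the oracle for each promotion. By (2),
$$\sum_j\Big(\frac1{\tau_j}-\frac1j\Big)=\sum_{x<n}\frac{\#\{j>x:\tau_j\le x\}}{x(x+1)}\le(a-1)\ln n .$$
With a perfect oracle, the cost is exactly $\sum_jM_j(j)$. Let $\mu=24\ln n$. By (1), the errors add at most $\mu(a-1)\ln n+\sum_jY_j$ to the cost, where
$$Y_j=\max_{t\le j}\Big[M_j(t)-M_j(j)-\mu\Big(\frac1t-\frac1j\Big)\Big].$$
It suffices to show that $\sum_j\mathbb EY_j=O(1)$. Since $Q(t)\le1$ and $p_t\le1/t$, Lemma 3.1 applies with $\varepsilon=1/2$ and $z=t/6$.

For $t<j/2$, the bracket is at most $(M_j(t)-\mu/(2t))^+$, whose mean is at most $Ce^{-\mu/12}=C/n^2$. These terms sum to $O(1)$ over all $j$ and $t$.

Divide the values $j/2\le t<j$ into groups with $k\le j-t<2k$, where $k$ is a power of two. Let $t^*$ be the smallest value in a group. A bracket in this group can be positive only if a key of rank in $[t^*,j)$ shares the $t^*$-gap of $U_j$. In that case it is at most $(M_j(t^*)-\mu k/j^2)^+$. By the second part of Lemma 3.1, the group contributes at most $C(k/j^2)e^{-\mu k/(12j)}$ in expectation. The sum over $k$ is at most $C/(\mu j)$, and the sum of this over $j$ is $O(1)$. ∎

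**Theorem 3.6.** *For the Zipfian distribution with $\alpha=1$ and every $1\le a\le2$,*
$$W_{a,\infty}\ge W_0+c(a-1)\ln^2n-C .$$
*Hence $W_{a,\infty}=W_0+O(1)$ if and only if $a-1=O(1/\ln^2n)$.*

*Proof.* We may assume that $n$ is large. The oracle again assigns slots in order of rank, pausing after $e_t$ for each power of two $t\in[n^{0.1},n^{0.2}]$. It finds the longest gap formed by $U_1,\dots,U_t$, excluding the leftmost gap. We call the key at its left end the *anchor*. Among the keys to the right of the anchor that have rank above $n/2$ and no slot yet, it promotes the leftmost $\lfloor(a-1)t/2\rfloor$, or all of them if there are fewer. They receive slots from left to right. This oracle is $(a,\infty)$-noisy and promotes at most $n^{0.2}$ decoys.

Let $\delta=n^{-0.7}$. By union and Chernoff bounds, the following hold with probability $1-O(n^{-0.1})$:

1. The keys of rank at most $n^{0.3}$ are more than $\delta$ apart.
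2. The gaps formed by those keys are shorter than $n^{-0.25}$.
3. For each $j\le n^{0.2}$, the interval $(U_j,U_j+\delta)$ has at least $n^{0.2}$ keys of rank above $n/2$.

On this event, each decoy is within $\delta$ of its anchor.

We first show that almost no ancestors are lost. Let $j<i\le n/2$, and suppose that $e_j$ is an ancestor of $e_i$ under the perfect oracle but not under ours. Then a decoy inserted before $e_j$ lies between them. Its anchor has rank less than $j$, so the anchor does not lie between them. Therefore one of $U_i,U_j$ lies between the anchor and the decoy. By property 1, that key has rank above $n^{0.3}$. If it is $e_j$, then $|U_i-U_j|<n^{-0.25}$ by property 2.

In either case, $i>n^{0.3}$ and $U_i$ is within $2n^{-0.25}$ of a key of rank at most $n^{0.2}$. So $e_i$ loses an ancestor with probability $O(n^{-0.05})$. Under the perfect oracle, its ancestors on each side are the records of a random permutation, so its depth has second moment $O(\ln^2n)$. By Cauchy–Schwarz, the expected loss is $o(1)$. Keys of rank above $n/2$ have mass $O(1/\ln n)$ and contribute only $O(1)$ to $W_0$.

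We now count new ancestors. On the event above, the decoys promoted after $e_t$ are ancestors of every key in the chosen gap that is more than $\delta$ from the anchor. The gap has length at least $\ln t/(2t)$ with probability $1-o(1)$. For $n^{0.3}<i\le n/2$, the point $U_i$ is independent of the gap and of properties 1–3, and no decoy is an ancestor of $e_i$ under the perfect oracle. So $e_i$ gains at least
$$\sum_t c\,\lfloor(a-1)t/2\rfloor\,\frac{\ln t}t\ge c(a-1)\ln^2n-C$$
ancestors in expectation. These keys have mass at least $1/2$, which proves the inequality. The last claim follows from Theorem 3.5 and monotonicity in $a$. ∎

## 4 Other Priority Rules

The oracles above rely on the treap following their ranking exactly, so it is natural to try perturbing the priorities. A *priority rule* is a random permutation $T$ of $[n]$, independent of the keys and the oracle. The key in slot $s$ is inserted at time $T(s)$. The rule may depend on $n$, $a$ and $p$.

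This definition covers random treaps, learned treaps and the top-$k$ variant of [LLW22]. It covers the priorities of [SA96] and [CCSC] whenever the weights are computed from predicted ranks. It also allows arbitrary correlations among priorities.

Throughout this section $b=\infty$, and constants depend only on $a>1$. For a rule and an oracle, define
$$y=\mathbb E\sum_ip_i\ln T(\sigma(i)).$$
By the rearrangement inequality, $y\ge R$. If the oracle is key-blind, Fact 2.1 shows that the expected cost is within $1$ of $2y$. The best guarantee against key-blind oracles is therefore $2R+O(1)$, and the learned treap attains it.

### 4.1 An Oracle That Confuses Neighbors

**Theorem 4.1.** *For every $a>1$ and every $n$ there is an $(a,\infty)$-noisy oracle under which, for every distribution and every priority rule, the expected cost is at least*
$$2y+c\,e^{\mathrm{Ent}(p)-y}-C .$$

*Proof.* By convexity in $y$, it suffices to consider a deterministic rule $T$. Choose $0<\gamma\le1/4$ with $(1+\gamma)/(1-2\gamma)\le a$.

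*The oracle.* Divide the slots into consecutive blocks, where a block that starts at $s$ ends at $\min(n,\lfloor(1+\gamma)s\rfloor)$. Call a block $B$ *regular* if $\gamma|B|\ge1$ and all its slots are at most $n/2$. There are $O(1)$ irregular blocks, and $\sum_B1/|B|=O(1)$. In each regular block, group the last $2\lfloor\gamma|B|\rfloor$ slots into pairs. Let $P\le\gamma n/2$ be the total number of pairs.

The *reserve* consists of the $r=\lceil n/2\rceil$ least frequent keys. The others are *top* keys. The oracle chooses a uniformly random ordered list of $P$ disjoint pairs of keys, each consisting of two reserve keys that are consecutive in the key order of the reserve. We call the keys of a pair *twins*.

It then makes a *draft*. The twins go to the paired slots, left twin first, and all other keys fill the unpaired slots in order of rank. Finally it applies a permutation $\xi$ that shuffles each block uniformly and independently.

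At least $(1-2\gamma)s$ of the first $s$ slots are unpaired. So a key $e_i$ without a twin has draft slot at most $i/(1-2\gamma)$, and final slot at most $ai$. A twin has rank above $n/2$ and slot at most $n/2$. Thus the oracle is $(a,\infty)$-noisy.

*The order of the draft.* From now on, name each key by its draft slot. The true ranks of the draft slots are determined by the ranks of the twins. These are independent of the positions of the twins, of the relative ranks of the other reserve keys, and of the positions of the top keys. Hence the true ranks of the draft slots are independent of their key order and of $\xi$. If $\bar p_x$ is the expected access probability of draft slot $x$, the expected cost is
$$\sum_x\bar p_x\,\mathbb E\,\mathrm{depth}(x).$$

The key order of the draft can be generated in two steps. First arrange the pairs and the unpaired reserve keys in uniformly random order. Then insert the top keys one at a time at uniformly random positions.

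A *cluster* is either a pair of twins together with the keys between them, or a single key outside all such sets. We use four properties of this process.

1. Given the clusters and their internal orders, the clusters are in uniformly random order. This is because all key orders that the process can produce are equally likely.
2. A given pair has no key between its twins with probability $\prod_{g=r+1}^n(1-1/g)=r/n\ge1/2$.
3. Two given keys that are not twins of each other share a cluster with probability at most $2/(r+2)\le4/n$. Two top keys must fall in the same gap of the reserve, which has probability $2/(r+2)$. A top key falls between given twins with probability $1/(r+1)$.
4. Whatever happened earlier, each top key lands outside all pairs with probability at least $(r+1-P)/n\ge1/4$.

*The depth of one key.* Fix $\xi$, and let $t_x=T(\xi(x))$ be the time at which $x$ enters the treap. Let $f_x\le t_x$ be the first time at which a key of its cluster enters. Let $K_j$ be the number of clusters met by the first $j$ keys to enter. For a final slot $s$, let $X_s$ indicate that $s$ holds the later-entering twin of a pair with no key between its twins.

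Condition on the clusters and their internal orders, and consider the key that enters at a time $j<f_x$. By property 1, the $K_j$ clusters met so far and the cluster of $x$ are in uniformly random order.

- If this key is the first of its cluster to enter, it is an ancestor of $x$ whenever the two clusters are adjacent in that order. This has probability $2/(K_j+1)$.
- If it is the second key of a two-key cluster, it is an ancestor of $x$ whenever the cluster of $x$ is adjacent on its side. This has probability $1/(K_j+1)\ge1/j$.

The terms of the first kind sum to $2H_{K_{f_x}}-2$. Let $D=\max_j\ln(j/K_j)$. Using $\sum_{f_x\le j\le t_x}1/j\le1+\ln(t_x/f_x)$, the conditional expected depth of $x$ is at least
$$2\ln t_x+\sum_{s:\,T(s)\le t_x}\frac{X_s}{T(s)}-3\ln\frac{t_x}{f_x}-2D-3.\tag{6}$$

*The error terms.* If at least half of the first $j$ keys to enter are in the reserve, then $K_j\ge j/4$. Otherwise, property 4 and a Chernoff bound give $\Pr[K_j<j/16]\le e^{-cj}$. Since $K_j\ge1$, it follows that
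$$\mathbb ED\le\ln16+\sum_je^{-cj}\ln j=O(1).$$

Next, $\ln(t_x/f_x)$ is at most the sum of $\ln(n/t_{x'})$ over the other keys $x'$ in the cluster of $x$. Recall that $\sum_{t\le n}\ln(n/t)\le n$. By property 3, keys other than the twin of $x$ contribute at most $4$ in expectation. If $x$ has a twin, then $\bar p_x\le2/n$, so twins contribute at most $2$ to the $\bar p$-weighted sum. Therefore
$$\sum_x\bar p_x\,\mathbb E\ln(t_x/f_x)\le6 .$$

*The main terms.* We now average over $\xi$. For a slot $s$ in a block $B$, let $u_s$ be its position within $B$ in order of $T$, and let $v_s=u_s/|B|$. If $B$ is regular and $u_s\ge2$, property 2 gives
$$\mathbb EX_s\ge\frac12\cdot\frac{2\lfloor\gamma|B|\rfloor}{|B|}\cdot\frac{u_s-1}{|B|-1}\ge\frac\gamma4\,v_s .$$
This remains true conditionally on $\xi(x)$, provided that $x\notin B$.

The slots not covered by this estimate are harmless. Since $T(s)\ge u_s$, every block satisfies $\sum_{s\in B}v_s/T(s)\le1$. This handles the irregular blocks and the block of $x$. The slots with $u_s=1$ contribute at most $\sum_B1/|B|=O(1)$ to $\sum_s v_s/T(s)$.

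Let $q_s$ be the expected access probability of final slot $s$, and let $F_s=\sum_{s':\,T(s')\ge T(s)}q_{s'}$. Then $y=\sum_sq_s\ln T(s)$. Averaging (6) with weights $\bar p_x$ shows that the expected cost is at least
$$2y+\frac\gamma4\sum_s\frac{v_sF_s}{T(s)}-C .$$
By Jensen's inequality, applied to the slots with $q_s>0$,
$$\sum_s\frac{v_sF_s}{T(s)}\ge\exp\Big(\mathrm{Ent}(q)-y+\sum_sq_s\ln v_s+\sum_sq_s\ln F_s\Big).$$
The vector $q$ is constant on blocks, so $\sum_sq_s\ln v_s\ge\int_0^1\ln x\,dx=-1$. The sum $\sum_sq_s\ln F_s$ is an upper Riemann sum for the same integral, so it is also at least $-1$. Finally, $q$ is an average of permutations of $p$, so $\mathrm{Ent}(q)\ge\mathrm{Ent}(p)$. ∎

### 4.2 The Optimal Cost

**Theorem 4.2.** *Fix $a>1$. For every distribution, the minimum over priority rules of the largest expected cost under an $(a,\infty)$-noisy oracle is*
$$2\,\mathrm{Ent}(p)+O(1).$$
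*The upper bound holds for every key order.*

*Proof.* The minimum of $2y+ce^{\mathrm{Ent}(p)-y}$ over all real $y$ is $2\,\mathrm{Ent}(p)+2\ln(c/2)+2$. So the lower bound follows from Theorem 4.1.

For the upper bound, give slot $s$ the rate $p_{\lceil s/a\rceil}$ in Fact 2.2, and insert slots of rate zero last. The rates sum to at most $\lceil a\rceil$, and $e_i$ receives a rate of at least $p_i$. The expected cost is at most $1+2\ln\lceil a\rceil+2\,\mathrm{Ent}(p)$. ∎

Against these oracles, then, the random order assumption improves the best guarantee of a treap by only an additive constant. On Zipf's law with $\alpha=1$, the optimum is $\ln n+2\ln\ln n+O(1)$, compared with $\ln n+O(1)$ for key-blind errors.

### 4.3 Trading One Guarantee for the Other

One may want a rule that keeps an additive guarantee under key-blind errors and still performs reasonably under key-aware errors. Such a rule must lose a constant factor, and we can say how large that factor is.

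**Theorem 4.3.** *Fix $a>1$, and consider the Zipfian distribution with $\alpha=1$. Call a rule $\eta$-faithful if its expected cost is at most $2R+\eta$ under every key-blind $(a,\infty)$-noisy oracle.*

1. *Every $\eta$-faithful rule has expected cost at least $(1+ce^{-\eta/2})\ln n-C$ under some $(a,\infty)$-noisy oracle.*
2. *For every $\eta\ge1+2\ln(2a)$, some $\eta$-faithful rule has expected cost at most $(1+Ce^{-\eta/2})\ln n+\eta+C$ under every $(a,\infty)$-noisy oracle.*

*Proof.* Run the oracle of Theorem 4.1 on an independent copy of the key order. This gives a key-blind oracle with the same value of $y$. For an $\eta$-faithful rule it follows that $R\le y\le R+(\eta+1)/2$. Since $e^{\mathrm{Ent}(p)-R}=H_n$, Theorem 4.1 gives the first claim.

For the second claim, choose $\omega\ge1$ with $\eta=1+2\ln(a(1+\omega))$, and let $\beta=1+1/\omega$. Give slot $s$ the rate $s^{-\beta}$. A slot $j>s$ is inserted before $s$ with probability at most $(s/j)^\beta$, so
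$$\mathbb ET(s)\le s+\sum_{j>s}(s/j)^\beta\le(1+\omega)s .$$
By Fact 2.1 and concavity of the logarithm, the rule is $\eta$-faithful.

The rates sum to at most $1+\omega$. By Fact 2.2, the expected cost under any $(a,\infty)$-noisy oracle is at most $1+2\ln(1+\omega)+2\beta(R+\ln a)$. The claim follows because $1/\omega\le Ce^{-\eta/2}$. ∎

## 5 Conclusion

The effect of a rank error on a learned treap depends on whether the error is correlated with the keys. We determined its worst-case effect for every access distribution, the accuracy at which it becomes an additive constant on Zipf's law, and the best cost that any priority rule can guarantee.

The lower bounds of Section 4 have two limits. They concern priorities chosen without inspecting the key order, so they do not apply to weight-balancing constructions such as that of [Meh75]. They also use the one-sided error model of [LLW22]. When $a$ and $b$ are both constants, Theorem 3.2 shows that the learned treap loses at most a constant factor, but the smallest additive loss over all priority rules remains open.

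## References

[AM78] B. Allen and I. Munro. Self-organizing binary search trees. *Journal of the ACM* 25, 1978.

[CCSC] J. Chen, X. Cao, A. Stepin and L. Chen. On the power of learning-augmented search trees. arXiv:2211.09251. An earlier version, *Learning-augmented B-trees*, is by X. Cao, J. Chen, L. Chen, C. Lambert, R. Peng and D. Sleator.

[Dev81] L. Devroye. Laws of the iterated logarithm for order statistics of uniform spacings. *Annals of Probability* 9, 1981.

[FK01] U. Feige and J. Kilian. Heuristics for semirandom graph problems. *Journal of Computer and System Sciences* 63, 2001.

[GKRS20] P. Garg, S. Kale, L. Rohwedder and O. Svensson. Robust algorithms under adversarial injections. *ICALP*, 2020.

[LLW22] H. Lin, T. Luo and D. P. Woodruff. Learning augmented binary search trees. *ICML*, 2022. arXiv:2206.12110.

[Meh75] K. Mehlhorn. Nearly optimal binary search trees. *Acta Informatica* 5, 1975.

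[MR07] B. Manthey and R. Reischuk. Smoothed analysis of binary search trees. *Theoretical Computer Science* 378, 2007.

[SA96] R. Seidel and C. R. Aragon. Randomized search trees. *Algorithmica* 16, 1996.

[ZKH24] A. Zeynali, S. Kamali and M. Hajiesmaili. Robust learning-augmented dictionaries. arXiv:2402.09687, 2024.
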